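# Weighted Majority Fits in Two Latent Coordinates, but $Q$-learning Needs Its Whole Table

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can learn online by passing continuous context tokens from one round to the next. Anand, Ateyeh, Cao and Dabagia (2026) showed that $n$ latent coordinates carry Weighted Majority with $n$ experts, and that $|\mathcal S||\mathcal A|$ coordinates carry tabular $Q$-learning. We ask how far these counts can be lowered when depth, width and precision are unrestricted. For any number of experts, two coordinates reproduce every decision of Weighted Majority forever, together with its probabilities to any fixed accuracy. Sublinear regret, however, takes exactly $n$ coordinates, unless the model is given random bits, in which case two suffice again. For $Q$-learning, not one coordinate can be saved. A hard-attention ReLU transformer with fewer than $|\mathcal S||\mathcal A|$ coordinates eventually outputs a non-greedy action, even when all inputs are discrete and the weights are tuned to the horizon. With real rewards, the same number is needed with softmax attention and LayerNorm.

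## 1 Introduction

A language model that interacts with an environment over many turns must keep a record of what it has learned. Continuous latent tokens (Hao et al., 2025; Zhu et al., 2025) are one place to keep it: the model writes a vector at the end of a round and reads it at the start of the next. Anand et al. (2026) gave explicit transformers that use such tokens to run two classical algorithms. For the Weighted Majority algorithm (WMA) (Littlestone and Warmuth, 1994), they spend one latent coordinate per expert. For tabular $Q$-learning (Watkins and Dayan, 1992), they spend one per table entry.

Both constructions copy the algorithm's own data structure into the context. This leaves a basic question: *Can a transformer make the same decisions, or learn equally well, with fewer latent coordinates?*

The usual tools do not answer it. Space lower bounds count bits, and one real coordinate holds arbitrarily many. Topological lower bounds need a continuum of inputs, while a model that reads discrete tokens reaches only countably many states. Our first result shows that the obstacle is real: the $n$ weights of WMA can be replaced by two numbers without changing any decision. A lower bound for $Q$-learning must therefore use more than the size of its table.

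### 1.1 Contributions

- We construct a two-layer transformer with **two** latent coordinates that makes the decisions of WMA for $n$ experts and approximates its probabilities uniformly over all rounds (Theorem 3.1).
- We prove that sublinear regret with fixed weights takes **exactly $n$** coordinates (Theorem 3.2). The lower bound allows softmax attention, LayerNorm and real weights. The matching construction has regret at most $2\sqrt{T\ln n}$ for every $T$. With random input bits, two coordinates attain the same rate (Corollary 3.3).
- We prove that the greedy actions of $Q$-learning take **exactly $|\mathcal S||\mathcal A|$** coordinates (Theorem 4.1). For the hard-attention architecture of Anand et al., this holds even with finitely many reward values, and with rewards in $\{0,1\}$ when the learning rate is at most $1/2$.

The difference between the two algorithms lies in how they use their digits. The high digits of a loss counter seldom matter, so many counters can share a coordinate. An update to a $Q$-value shifts all of its digits, and a trajectory can make different entries shift at very different speeds.

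## 2 Preliminaries

**Basic notations.** We write $[n]=\{1,\dots,n\}$, and $\operatorname{clip}_K$ for coordinatewise truncation to $[-K,K]$. Signs take values in $\{-,0,+\}$. Entropy $H$, mutual information $I$ and $\log$ are in bits.

**Transformer architectures.** A *general transformer* is a finite causal network built from attention heads, ReLU MLPs, residual connections and optional LayerNorm. It has arbitrary real weights and computes exactly. A head may use softmax, possibly over a prescribed set of positions, or *hard attention*, which averages over the positions of maximal score. A *hard transformer* has only hard attention and no LayerNorm. The $Q$-learning construction of Anand et al. is a hard transformer. An *architecture* specifies everything except the weights and the initial context.

**Latent dimension.** In each round the transformer reads its latent slots and the tokens of that round. It then adds $\mathbf W_{\rm ctx}\mathbf h$ to a slot, where $\mathbf h$ is its last hidden state. Nothing else passes between rounds, and no round index is supplied. The *latent dimension* is
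$$D=(\text{number of slots})\cdot\operatorname{rank}\mathbf W_{\rm ctx},$$
so the context is described by a point $z\in\mathbb R^D$. The constructions of Anand et al. have $D=n$ and $D=|\mathcal S||\mathcal A|$.

Our lower bounds also allow all slots to be overwritten. They allow any fixed number of forward passes per round, with continuous thoughts or greedily decoded tokens fed back. Updates are deterministic functions of $z$ and the round's input.

## 3 Compressing the Weighted Majority Algorithm

### 3.1 Problem Formulation

**Problem setting.** There are $n\ge2$ experts. In round $t$ the learner sees advice $x_t\in\{0,1\}^n$, outputs a probability $p_t\in[0,1]$, and then sees the label $y_t\in\{0,1\}$. Expert $i$ has loss $\ell_{i,t}=|x_{i,t}-y_t|$ and cumulative loss $L_{i,t}=\sum_{s\le t}\ell_{i,s}$. The regret is
$$\operatorname{Reg}_T=\sum_{t\le T}|p_t-y_t|-\min_iL_{i,T}.$$
WMA with learning rate $\eta$ outputs
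$$\hat p_t=\frac{\sum_ie^{-\eta L_{i,t-1}}x_{i,t}}{\sum_ie^{-\eta L_{i,t-1}}},$$
and its deterministic version compares $\hat p_t$ with $1/2$.

**Input structure.** We keep the layout of Anand et al. A round consists of the latent slot, the advice, a query $\langle p?\rangle$, the label and losses, and an update token $\langle w?\rangle$, all at fixed positions.

### 3.2 Transformer Construction with Two Latent Coordinates

**Theorem 3.1 (Two coordinates).** *For every $n$, $\eta>0$ and $\varepsilon>0$, there is a two-layer hard transformer with one slot and $D=2$ such that, on every sequence and in every round,*
$$|p_t-\hat p_t|\le\varepsilon\qquad\text{and}\qquad \operatorname{sign}(p_t-\tfrac12)=\operatorname{sign}(\hat p_t-\tfrac12).$$
*After $t$ rounds, both coordinates are rationals with $O_{n,\eta,\varepsilon}(\log (t+1))$ digits.*

**Proof sketch.** Even when leading experts cancel exactly, the decision depends only on the pairwise loss differences clipped at a constant. Vitányi (1985) showed that one tape maintains any fixed number of counters in real time. The two halves of that tape become the two coordinates. Appendix C.1 gives the full proof.

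### 3.3 The Latent Dimension of Sublinear Regret

WMA with a fixed learning rate has linear worst-case regret, so neither Theorem 3.1 nor the construction of Anand et al. is a no-regret learner. Asking for that guarantee changes the answer.

**Theorem 3.2 (Sublinear regret).**

*(a) There is a two-layer general transformer with four heads, width $O(n)$, one slot and $D=n$ for which $\operatorname{Reg}_T\le2\sqrt{T\ln n}$ on every sequence and for every $T$.*

*(b) For every general transformer with $D\le n-1$, there are a constant $c>0$ and an infinite sequence on which $\operatorname{Reg}_T\ge cT-O(1)$.*

**Proof sketch.** For (a), we store $n-1$ loss differences and a clock. A softmax head applies $\tanh$ to the clock in each round, which produces a learning rate of order $1/\sqrt t$. For (b), the pairs of consecutive prediction rules form a set of dimension at most $D$. If $D\le n-1$, there is a mixture of experts near which the learner cannot take a small nonzero step. The adversary plays against that mixture. Appendices C.2 and C.3 give the full proofs.

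Part (b) depends on determinism.

**Corollary 3.3 (Random bits).** *If each round also supplies $n$ independent fair bits before the query, then a two-layer hard transformer with $D=2$ has expected regret $O(\sqrt{T\ln n})$ on every fixed sequence, for every $T$.*

## 4 Compressing Online Tabular $Q$-learning

**Problem setting.** Fix $|\mathcal S|,|\mathcal A|\ge2$ and $\alpha,\gamma\in(0,1)$. A *trajectory* is a sequence of transitions $(s,a,r,s')$, each starting where the previous one ended. From $Q\equiv0$, each transition performs
$$Q(s,a)\gets(1-\alpha)Q(s,a)+\alpha\Bigl(r+\gamma\max_bQ(s',b)\Bigr).$$
The transformer reads one transition per round. It *tracks* $Q$-learning on a trajectory if it always outputs an element of $\arg\max_bQ(s',b)$. It may break ties arbitrarily, and it never has to output a $Q$-value. Our results hold whether the maximum is taken before or after the update.

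Let $\mathcal R_\alpha$ consist of $\lceil1/(1-\alpha)\rceil$ equally spaced rewards from $0$ to $1$. Thus $\mathcal R_\alpha=\{0,1\}$ for $\alpha\le1/2$.

### 4.1 Lower Bound for the Tabular $Q$-learning Algorithm

**Theorem 4.1 (The whole table is needed).**

*(a) For every hard transformer architecture there is a horizon $T_0$ with the following property. No choice of weights and initial context with $D<|\mathcal S||\mathcal A|$ tracks $Q$-learning on all trajectories of length $T_0$ with rewards in $\mathcal R_\alpha$.*

*(b) No general transformer with $D<|\mathcal S||\mathcal A|$ tracks $Q$-learning on all trajectories with rewards in $[0,1]$, supplied through an affine embedding.*

The construction of Anand et al. attains $D=|\mathcal S||\mathcal A|$, so both bounds are exact.

**Proof sketch.** We design trajectories that write bits into chosen entries of the table. The last $k$ bits of an entry can be recovered from greedy actions on continuations of length $O(k)$. With real rewards, writing a real number into each entry yields (b).

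For (a), let $m=|\mathcal S||\mathcal A|$. We write random bits into the $m$ entries at widely separated rates and inspect the context at $m$ random times. An entropy argument shows that each inspection reveals fresh information about one entry, even given all attention and ReLU patterns in between. Once those patterns are fixed, the inspections are quadratic tests of a single context. We obtain $J^m$ different sign vectors from only $mJ$ quadratics, for arbitrarily large $J$. This is impossible in fewer than $m$ variables. Appendix D gives the full proof.

**Discussion 4.2 (Exact and approximate decisions).** Exactness is necessary in Theorem 4.1. The updated entry is a $\kappa$-Lipschitz function of the table in the sup norm, where $\kappa=1-\alpha(1-\gamma)$. Rounding each update by at most $(1-\kappa)\varepsilon$ therefore keeps the table within $\varepsilon$ forever. The rounded table has finitely many values, whose index fits in one coordinate. Theorems 3.1 and 4.1 compare the two algorithms under the same requirement of exact decisions.

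## 5 Conclusion

The number of variables in an online algorithm does not determine the size of the latent context that runs it. The decisions of Weighted Majority need at most two coordinates, vanishing average regret needs $n$, and the decisions of $Q$-learning need the whole table. Within the stated classes, extra depth, width and precision cannot lower the last two counts.

## Limitations and Future Work

The networks in Theorem 3.1 and Corollary 3.3 have width at least exponential in $n$. They show that small contexts exist and are not proposed as practical designs. We do not know whether one coordinate suffices in Theorem 3.1 for $n\ge3$. Our proof of Theorem 4.1(a) gives no explicit $T_0$. It also uses the fact that compositions of affine maps are affine, so finite reward sets with softmax attention or LayerNorm remain open.

**Outline of the Appendix**

- Appendix A: Related work.
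- Appendix B: Published results used in the proofs.
- Appendix C: Proofs for prediction with experts.
- Appendix D: Proofs for $Q$-learning.

## A Related Works

**Size of continuous contexts.** Anand et al. (2026) introduced the setting and proved the upper bounds from which we start. The closest lower bounds are those of Zhao et al. (2026), who count the real registers needed for batch temporal-difference evaluation. They require exact real-valued outputs and assume a linear decoder or an encoder continuous in the empirical model. Theorem 4.1(b) is in a similar spirit. Theorems 3.2(b) and 4.1(a) have finite input alphabets and assume nothing about how the state is encoded.

**Memory in online learning.** Srinivas et al. (2022), Peng and Zhang (2023), Peng and Rubinstein (2023), and Woodruff et al. (2023) bound the memory of expert algorithms in bits. Such bounds do not limit exact real coordinates. Playing against a target mixture, as we do in Appendix C.3, is related to the game-based counting argument of Peng and Zhang.

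**Analog and real-time computation.** Encoding a tape in two reals is standard (Koiran et al., 1994; Siegelmann and Sontag, 1995). Theorem 3.1 combines that encoding with Vitányi's simulation and our Lemma C.1. Moore (1998) and Šíma (2020) separate classes of analog recognizers, and Kratsios et al. (2026) apply o-minimality to the sample complexity of networks. Supplying data at widely separated rates is Aanderaa's (1974) idea for separating Turing machines by their number of tapes, recast in information-theoretic terms by Paul et al. (1981). Those proofs follow the positions of tape heads, which a latent vector does not have. Our final step extracts a product set as in Erdős (1964).

## B Building Blocks

**Fact B.1** (Vitányi, 1985; Seiferas and Vitányi, 1988). For each $k$, a deterministic Turing machine with one single-head work tape simulates $k$ integer counters, initially zero, in real time. It handles each command (increment, decrement, or report the sign of a counter) in a bounded number of moves. It uses $O(\log(t+1))$ cells for the first $t$ commands.

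Call a set or map *definable* if it is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ with real parameters. The output and update maps of a general transformer are definable, since they are built from arithmetic, comparisons, square roots and exponentials.

**Fact B.2** (Wilkie, 1996; van den Dries, 1998, Chapters 3–4). Definable sets have a dimension, which is monotone, agrees with the usual one on polytopes, and takes the maximum over finite unions. Moreover:

1. Definable maps do not increase dimension, and definable injections preserve it.
2. If $X\neq\emptyset$ is definable, then $\dim(\overline X\setminus X)<\dim X$.
3. For a definable map on $\mathbb R^D$, the values with infinite preimage form a definable set of dimension at most $D-1$. The finite preimages have bounded size.

**Fact B.3** (Warren, 1968; Pollack and Roy, 1993). Any $N\ge1$ polynomials of degree at most two on $\mathbb R^D$ realize at most $c_DN^D$ sign vectors, where $c_D$ depends only on $D$.

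## C Proofs for Prediction with Experts

Both constructions use one-hot token and position embeddings, a latent block onto which $\mathbf W_{\rm ctx}$ projects, and separate scratch coordinates. Ordinary tokens are zero on the latent block.

### C.1 Two latent coordinates

For $L\in\mathbb Z^n$ and $x\in\{0,1\}^n$, let $\hat p(L,x)$ denote the WMA probability.

**Lemma C.1 (Clipped differences suffice).** *There is $K=K(n,\eta,\varepsilon)$ with the following property. If $\operatorname{clip}_K(L_i-L_j)=\operatorname{clip}_K(L'_i-L'_j)$ for all $i,j$, then $\hat p(L,x)-\frac12$ and $\hat p(L',x)-\frac12$ have the same sign and differ by at most $\varepsilon$.*

*Proof.* The sign in question is that of $\sum_i(2x_i-1)e^{-\eta L_i}$. Set $K_0=0$. Given $K_r$, consider the finitely many sums of at most $n$ terms $\pm e^{-\eta j}$ with integers $0\le j\le nK_r$. Let $\mu_r$ be their least nonzero absolute value. Choose an integer $K_{r+1}>K_r$ with $ne^{-\eta K_{r+1}}<\mu_r$.

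Sort the losses increasingly. There are $n-1$ consecutive gaps, so one of the $n$ intervals $(K_r,K_{r+1}]$, $0\le r<n$, contains no gap. Take the least such $r$, and cut the sorted list at the gaps exceeding $K_{r+1}$. Each resulting cluster has diameter at most $nK_r$.

If every cluster has signed sum zero, so does the total. Otherwise take the first cluster with nonzero sum, and let $L_*$ be its least loss. Its sum has absolute value at least $\mu_re^{-\eta L_*}$. All later terms together contribute at most $ne^{-\eta K_{r+1}}e^{-\eta L_*}$, which is smaller. This cluster therefore decides the sign. For $K>K_n$, the clipped differences determine the order, $r$, the clusters, and the sign of each cluster sum.

For the approximation, normalize the largest weight to $1$ and raise all weights below $e^{-\eta K}$ to $e^{-\eta K}$. This changes $\hat p$ by at most $ne^{-\eta K}$, and gives the same result for $L$ and $L'$. Choose $K>K_n$ with $2ne^{-\eta K}\le\varepsilon$. ∎

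**Lemma C.2 (Counters in the plane).** *Suppose a learner keeps counters $d\in\mathbb Z^k$, initially zero. Each round supplies fixed-length bit strings $u$ before the query and $v$ after it. The output is a function of $(u,\operatorname{clip}_Kd)$, and the increment of $d$ is a function of $(u,v)$. Then a two-layer hard transformer with $D=2$ produces the same outputs, using $O(\log(t+1))$ digits after $t$ rounds.*

*Proof.* A bounded number of counter commands applies the increment. A bounded number more determines $\operatorname{clip}_Kd$: shift each counter by every amount in $[-K,K]$, read its sign, and restore it. By Fact B.1, a one-tape machine handles each round in at most $J$ moves, for a constant $J$, and ends with $\operatorname{clip}_Kd$ in its finite state.

Number the states from $0$. Let the tape alphabet be $\{0,\dots,b-2\}$ with blank $0$. Encode state $\sigma$ and tape $(a_j)_{j\in\mathbb Z}$, with the head on $a_0$, as
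$$z=\Bigl(\sigma+\sum_{j\ge1}a_{-j}b^{-j},\ \sum_{j\ge1}a_{j-1}b^{-j}\Bigr).$$
Fixing the integer part and first $J+1$ digits of a coordinate confines it to a closed interval. These finitely many intervals are pairwise disjoint, because the digit $b-1$ is never used. During a round, the remaining digits are only shifted. Hence, given the two intervals and $(u,v)$, the increment of $z$ is affine in $z$. Given the first interval and $u$, the output is constant.

*Layer 1.* Hard heads aimed at fixed positions copy $z$ and the visible input bits to the two query tokens. For each interval, the MLP uses four ReLUs to compute a trapezoid equal to $1$ on that interval and $0$ on the other intervals of that coordinate.

*Layer 2.* Consider one combination of intervals and input bits. The number $e$ of its conditions that fail is affine in the values just computed. Let $w$ be a coordinate of the corresponding affine increment, and let $C$ bound $|w|$ over all encodings. As in the exact gate of Anand et al.,
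$$\operatorname{ReLU}(w-Ce)-\operatorname{ReLU}(-w-Ce)=w\cdot\mathbf 1\{e=0\}.$$
Summing over combinations writes the increment into the latent block at $\langle w?\rangle$. Separate gates, depending only on the first interval and $u$, produce the output at $\langle p?\rangle$. The digit bound follows from the space bound in Fact B.1. ∎

**Proof of Theorem 3.1.** Use the counters $L_i-L_j$. For each attainable clipped counter vector, fix a representative $L'$ and output $\hat p(L',x)$. Apply Lemmas C.1 and C.2. ∎

**Proof of Corollary 3.3.** Let $\xi_{i,t}$ be the fair bits. Devroye et al. (2013, Theorem 1) show that following a minimizer of $L_{i,t-1}+\sum_{s\le t}(\xi_{i,s}-\frac12)$ has expected regret $O(\sqrt{T\ln n})$ on every fixed sequence of losses in $[0,1]$. Take as counters the pairwise differences of $L_{i,t}+\sum_{s\le t}\xi_{i,s}$. The next minimizer is determined by the new bits and these counters clipped at $2$. Apply Lemma C.2. ∎

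### C.2 Proof of Theorem 3.2(a)

At the start of round $t$, the slot holds $g_i=L_{n,t-1}-L_{i,t-1}$ for $i<n$, and a clock $u_t\in(0,1]$. We set $u_1=1$, $u_{t+1}=\tanh u_t$ and $\eta_t=u_t\sqrt{\ln n}$.

*Layer 1.* One hard head copies $(g,u_t)$ into scratch coordinates at every position. Let $\chi_i$ and $\chi'_i$ indicate the advice position and loss position of expert $i$. The MLP computes
$$k_i=\operatorname{ReLU}(u_t+\chi_i-1)=u_t\chi_i,\qquad v_i=\operatorname{ReLU}(\mathbf 1\{\text{token is loss }1\}+\chi_i'-1)=\ell_{i,t}\chi'_i.$$

*Layer 2.* There are three heads.

- At $\langle p?\rangle$, a softmax head attends to the advice positions with scores $\sqrt{\ln n}\sum_{i<n}g_ik_i$, taking the advice bits as values. It outputs the vote with weights proportional to $e^{-\eta_tL_{i,t-1}}$.
- At $\langle w?\rangle$, a uniform head, rescaled by the sequence length, sums the $v_i$ over positions. It writes $\ell_{n,t}-\ell_{i,t}$ into latent coordinate $i<n$.
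- At $\langle w?\rangle$, a softmax head attends to positions $1,2$ with scores $u_t,-u_t$ and values $1-u_t,-1-u_t$. It writes $\tanh u_t-u_t$ into latent coordinate $n$.

The additive write thus produces the next state.

*Regret.* For $0<u\le1$ we have $u\le\sinh u\le u(1+u^2/5)$. Since $\tanh^{-2}u=1+\sinh^{-2}u$, where the exponents denote reciprocal squares, it follows that $3/5\le u_{t+1}^{-2}-u_t^{-2}\le1$. Hence $\eta_t$ decreases and
$$\sqrt{(\ln n)/t}\le\eta_t\le\sqrt{(2\ln n)/t}.$$

The rest is the standard analysis of decreasing rates (see Cesa-Bianchi and Lugosi, 2006, Chapter 2). Put $\Psi_t(\eta)=-\eta^{-1}\ln\bigl(\frac1n\sum_ie^{-\eta L_{i,t}}\bigr)$, which is nonincreasing in $\eta$. Hoeffding's lemma gives $|p_t-y_t|\le\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t)+\eta_t/8$. Summing, and using $\Psi_{t-1}(\eta_t)\ge\Psi_{t-1}(\eta_{t-1})$, yields
$$\operatorname{Reg}_T\le\frac{\ln n}{\eta_T}+\frac18\sum_{t\le T}\eta_t\le2\sqrt{T\ln n}.\qquad∎$$

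### C.3 Proof of Theorem 3.2(b)

Let $\Phi(z)\in[0,1]^{2^n}$ list the outputs in context $z$ on all advice vectors $x$. Let $F_{x,y}$ be the update map. Identify a distribution $q$ on experts with the vector $(q\cdot x)_x$. These vectors form a simplex $\Delta$ of dimension $n-1$.

*Choosing a mixture.* Consider the definable set
$$\Gamma=\bigl\{(\Phi(z),\Phi(F_{x,y}z)):\ z\in\mathbb R^D,\ x\in\{0,1\}^n,\ y\in\{0,1\},\ \Phi(z)\ne\Phi(F_{x,y}z)\bigr\}.$$
It has dimension at most $D\le n-1$ and misses the diagonal. By Fact B.2(2), the points $q$ with $(q,q)\in\overline\Gamma$ form a set of dimension at most $n-2$. By Fact B.2(2,3), so does the closure of the set of values with infinite $\Phi$-preimage. Choose $q\in\Delta$ outside both sets.

There are then an open sup-norm ball $\mathcal B$ around $q$, of radius $\rho$, and an integer $k\ge1$ such that:

1. if $\Phi(z)\in\mathcal B$, each update either leaves $\Phi$ unchanged or takes it outside $\mathcal B$;
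2. each point of $\mathcal B$ has at most $k$ preimages under $\Phi$.

So from a context with $\Phi(z)\in\mathcal B$, either $\Phi$ stays constant under all future inputs, or some inputs take it outside $\mathcal B$. In the second case, a shortest such sequence passes through distinct points of one preimage before it exits. It therefore has length at most $k$.

*A frozen learner.* Suppose that $\Phi$ stays constant from some reachable context. Reach it, and then repeat forever one round with $x_1\ne x_2$ and a label on which the learner loses at least $1/2$. One expert makes no further mistakes, so $\operatorname{Reg}_T\ge T/2-O(1)$.

*The remaining case.* Since $\sum_iq_i|x_i-y|=|q\cdot x-y|$, we have
$$\operatorname{Reg}_T\ge\sum_{t\le T}(1-2y_t)(p_t-q\cdot x_t).$$
Each summand has absolute value at most $\|\Phi(z_t)-q\|_\infty$. By choosing $x_t$ and $y_t$, the adversary can make it equal to this bound. Call such a round an *attack*.

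Let $c=\rho/(2k+1)$. If $\|\Phi(z)-q\|_\infty\ge c$, attack and gain at least $c$. Otherwise play a shortest sequence leaving $\mathcal B$, and then attack. Because $\Phi$ is constant until the exit, this phase gains at least $\rho-kc=(k+1)c$ in at most $k+1$ rounds. Repeating gives $\operatorname{Reg}_T\ge cT-O(1)$. ∎

## D Proofs for Tabular $Q$-learning

### D.1 Setup

Put
$$m=|\mathcal S||\mathcal A|,\quad\lambda=1-\alpha,\quad\kappa=\lambda+\alpha\gamma<1,\quad\zeta=\alpha\lambda/4,\quad U_{\max}=1/(1-\gamma).$$
We work with $U=U_{\max}-Q$ and costs $c=1-r$. From now on, transitions are written $(s,a,c,s')$. The update becomes
$$U(s,a)\gets\lambda U(s,a)+\alpha\Bigl(c+\gamma\min_bU(s',b)\Bigr).$$
Greedy actions minimize $U$, and $0\le U\le U_{\max}$ always. The set of costs equals the set of rewards.

Name the actions $0,1,\dots$, and let $s_0$ be the initial state. Call the entries $(s,0)$ *anchors*. Order the entries as $e_1,\dots,e_m$: first $(s_0,1)$, then the other entries $(s,1)$, then the remaining non-anchors, and finally the anchors. A table is *admissible* if its anchors lie in $[0,\zeta]$ and its other entries lie in $[1-\zeta,1+\zeta]$.

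A fixed initial trajectory reaches an admissible table at $s_0$. Travel between states with action $1$ and cost $1$. First bring every anchor below $\zeta/2$ by cost-$0$ self-loops, each of which multiplies it by at most $\kappa$. After that, a cost-$1$ update takes a non-anchor from $u$ to a value within $\lambda|u-1|+\alpha\zeta/2$ of $1$. Enough such self-loops bring each non-anchor within $\zeta$ of $1$, where it stays. Every trajectory below starts with this prefix.

### D.2 Writing to and reading from the table

Fix $p$ with $\kappa^p\le\zeta$. For $e_j=(s,a)$ and $b\in[0,1]$, the *block of index $j$ with value $b$* consists of the $p+3$ transitions
$$(s_0,1,1,s),\qquad\underbrace{(s,a,c,s)}_{\text{signal}},\qquad\underbrace{(s,a,c_0,s)}_{p\text{ times}},\qquad(s,1,1,s_0).$$
Here $(c,c_0)=(b,0)$ if $e_j$ is an anchor, and $(c,c_0)=(1-b,1)$ otherwise. By our ordering, this block updates only entries of index at most $j$.

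**Lemma D.1 (Writing).** *Blocks preserve admissibility, and during them each anchor attains the minimum of its row.*

*Suppose two runs start from admissible tables and execute blocks with the same indices and with values in $\{0,1\}$. Suppose at most $k$ of these blocks have index at least $i$, and the values differ in some block of index $i$. Then the final tables satisfy*
$$\|U-U'\|_\infty\ge\frac\alpha2\Bigl(\frac\lambda2\Bigr)^{(p+3)k}.$$

*Proof.* A cost-$1$ update with bootstrap value in $[0,\zeta]$ preserves $[1-\zeta,1+\zeta]$. This handles the first and last transitions of a block.

After its signal, a non-anchor lies in $[\lambda(1-\zeta),1+\zeta]$. It stays in that interval, and hence above $\zeta$, during the next $p$ steps. These reduce its shortfall from $1$ to at most $\lambda^p\le\zeta$. An anchor is at most $\zeta+\alpha\le1-\zeta$ after its signal, so it remains minimal. The next $p$ steps reduce it to at most $\kappa^p\le\zeta$. This proves the first claim.

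For the second, write $E=U-U'$ and $\|E\|_{\ge i}=\max_{j\ge i}|E(e_j)|$. Take the last block of index at least $i$ in which the values differ. Both tables are admissible just before its signal. Just after it, therefore, $\|E\|_{\ge i}\ge\alpha-2\zeta\ge\alpha/2$.

At most $(p+3)k$ later transitions update an entry $e$ of index at least $i$, and their costs agree in the two runs. Each acts by
$$E(e)\gets\kappa E(e)\quad\text{for an anchor},\qquad E(e)\gets\lambda E(e)+\alpha\gamma E(s',0)\quad\text{otherwise}.$$
In the second case, the anchor $(s',0)$ is unchanged and has larger index than $e$. Inverting either map gives $\|E_{\rm old}\|_{\ge i}\le(2/\lambda)\|E_{\rm new}\|_{\ge i}$. All other transitions leave $\|E\|_{\ge i}$ unchanged. ∎

**Lemma D.2 (Reading).** *Let $U,U'$ be admissible with $\|U-U'\|_\infty\ge\delta$, where $0<\delta\le1/2$. There is a continuation from $s_0$, with costs in $\mathcal R_\alpha$ and length $O(\log(1/\delta))$, after which the two runs have disjoint sets of greedy actions. The implied constant depends only on $\alpha,\gamma,|\mathcal A|$.*

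*Proof.* Say $U(s,a)+\delta\le U'(s,a)$. Set
$$\theta=\tfrac\lambda2\bigl(U(s,a)+U'(s,a)\bigr)\in[0,1],\qquad\varepsilon=\lambda\delta/10.$$
Let $q$ be least with $\kappa^qU_{\max}\le\varepsilon$. Choose $s'\ne s$, and move from $s_0$ to $s'$ by an action other than $a$. Repeat $(s',0,0,s')$ $q$ times. We never update $(s',0)$ again, so the minimum of row $s'$ stays in $[0,\varepsilon]$ in both runs.

A *visit* with action $b$ and cost $c$ is the pair $(s',1,0,s),(s,b,c,s')$. It maps $U(s,b)$ to $\lambda U(s,b)+\alpha c$ plus an error in $[0,\alpha\varepsilon]$, and leaves the rest of row $s$ unchanged. Make one visit with action $a$ and cost $0$. Afterwards,
$$U(s,a)\le\theta-4\varepsilon,\qquad U'(s,a)\ge\theta+5\varepsilon.$$

The intervals $[\alpha c,\alpha c+\lambda]$, $c\in\mathcal R_\alpha$, cover $[0,1]$. Applying this $q$ times gives
$$\theta=\lambda^q\theta_0+\alpha\sum_{l=1}^q\lambda^{q-l}c_l\qquad\text{with }\theta_0\in[0,1],\ c_l\in\mathcal R_\alpha.$$
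For each $b\ne a$, make visits with costs $c_1,\dots,c_q$. In both runs, entry $(s,b)$ ends within $\lambda^qU_{\max}+\varepsilon\le2\varepsilon$ of $\theta$.

Finish with $(s',1,0,s)$, which does not change row $s$. Action $a$ is the only greedy action in the first run and is not greedy in the second. ∎

### D.3 Proof of Theorem 4.1(b)

For $b\in[0,1]^m$, execute the blocks of indices $m,m-1,\dots,1$ with values $b_m,\dots,b_1$. If $b\ne b'$, let $j$ be the largest index at which they differ. The two tables agree before block $j$. Its signal creates a difference in entry $e_j$, and the rest of the block multiplies that difference by a positive number. Later blocks do not touch $e_j$.

By Lemma D.2, a tracking transformer must end in different contexts on $b$ and $b'$. The map from $b$ to the final context is thus a definable injection $[0,1]^m\to\mathbb R^D$. Fact B.2(1) gives $D\ge m$. ∎

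### D.4 Types of contexts

Fix a hard architecture with $D<m$. By padding, assume $D=m-1$. Let $\Sigma$ be the finite set of transitions with costs in $\mathcal R_\alpha$.

Fix an input $\sigma\in\Sigma$ and a candidate pattern, which specifies every ReLU branch, attention set, decoded token and slot choice. Under that pattern, all activations are affine in $z$, and all attention scores have degree at most two. Let $\mathcal P$ list the pre-activations, score differences and logit differences over all inputs and patterns. Let $\iota(z)$ be the sign vector of $\mathcal P$ at $z$.

By induction through the layers, the *symbol* $\xi=(\sigma,\iota(z))$ determines the true pattern. It therefore determines the output and an affine map $A_\xi$ that takes $z$ to the next context. Put $A_\xi=\mathrm{id}$ for symbols that never occur. The index sets of the polynomials and symbols depend only on the architecture.

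The *$k$-type* of $z$ is the sign vector at $z$ of all polynomials
$$P\circ A_{\xi_j}\circ\dots\circ A_{\xi_1},\qquad P\in\mathcal P,\quad0\le j<k,$$
over all sequences of symbols. These polynomials have degree at most two, and there are $2^{O(k)}$ of them. By Fact B.3, there are at most $2^{C_1k}$ different $k$-types, with $C_1$ independent of the weights. Two contexts with the same $k$-type produce the same symbols, and hence the same outputs, on every continuation of length at most $k$.

### D.5 A stationary process

Suppose that Theorem 4.1(a) fails, so that every horizon has weights that track $Q$-learning up to that horizon.

For an integer $M\ge2$, put $\nu_i=M^{m-i}$. A *period* consists of $\nu_i$ blocks of each index $i$, in a fixed order. The values of the blocks are independent fair bits.

Any $2\tau$ periods contain at most $4\nu_i\tau$ blocks of index at least $i$. By Lemmas D.1 and D.2, there is an integer $C_2$, independent of $M$ and $\tau$, with the following property. Two runs that differ in an index-$i$ bit of their last $2\tau$ periods have disjoint greedy sets after some common continuation of length at most $C_2\nu_i\tau$. Now fix
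$$C=C_1C_2,\qquad\varepsilon=\frac1{16m},\qquad M\ge\max\{2,4C/\varepsilon\}.$$

Let $Z_t$ be the list of symbols in period $t$. Let $Y_t^{i,\tau}$ be the $(C_2\nu_i\tau)$-type of the context at the end of period $t$. Choose an integer $J\ge2$ with $J^m>c_D(mJ)^D$, which is possible because $D<m$. A *box* is a Cartesian product of sets of size $J$.

**Lemma D.3.** *There is a stationary law for $\bigl(Z_t,(Y_t^{i,\tau})_{i,\tau}\bigr)_{t\in\mathbb Z}$ such that:*

1. *The block values are independent fair bits, and $Z_t$ determines those of period $t$.*
2. *$Y_t^{i,\tau}$ takes at most $2^{C\nu_i\tau}$ values and determines the index-$i$ bits of periods $t-2\tau+1,\dots,t$.*
3. *For any $1\le t_1\le\dots\le t_m$ and any $\tau_1,\dots,\tau_m$, the support of $(Y_{t_1}^{1,\tau_1},\dots,Y_{t_m}^{m,\tau_m})$ given any value of $(Z_1,\dots,Z_{t_m})$ contains no box.*

*Proof.* For each $N$, take weights that are correct long enough to cover the prefix, $3N$ periods and $C_2\nu_1N$ further transitions. Run them on random periods, and move the time origin to a uniformly random period in $\{N+1,\dots,2N\}$. Fill the times before the start arbitrarily.

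Each variable ranges over a finite set independent of $N$. Along a subsequence, all finite marginals therefore converge. Shifting time by one changes the $N$th law by at most $1/N$ in total variation, so the limit is stationary. Property 1 passes to the limit.

For any finite collection of variables, the limiting support is contained in the $N$th support for all large $N$ in the subsequence. It thus suffices to verify each instance of properties 2 and 3 for a single transformer with $N$ large.

The count in property 2 is the bound on types. If two runs had the same type but different bits, the transformer would give equal outputs on a continuation with disjoint greedy sets. This contradicts its correctness.

For property 3, fixing $Z_1,\dots,Z_{t_m}$ makes the context at time $t_i$ a fixed affine function of the context $z$ at time $0$. Hence $Y_{t_i}^{i,\tau_i}$ is the sign vector at $z$ of a fixed list of polynomials of degree at most two. Suppose the support contains a box. Any $J$ distinct vectors can be told apart using at most $J-1$ coordinates, by repeatedly adding a coordinate that splits a remaining class. Do this for each side of the box. We obtain at most $mJ$ polynomials with at least $J^m$ sign vectors, contradicting Fact B.3 and the choice of $J$. ∎

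### D.6 Finding a box and proof of Theorem 4.1(a)

We show that properties 1 and 2 contradict property 3. All probabilities refer to the stationary law.

**Step 1: Choosing the scales.** Write $Z^+=(Z_t)_{t\ge1}$ and $W_\tau=(Z_{-\tau+1},\dots,Z_0)$. The entropy rate of $(Z_t)$ is $h=H(Z_0\mid Z^+)$. The chain rule and stationarity give $H(W_\tau\mid Z^+)=\tau h$, while $H(W_\tau)=\tau h+o(\tau)$. Hence $I(W_\tau;Z^+)=o(\tau)$.

We can therefore choose even integers $\tau_1,\dots,\tau_m$ in turn, with $\tau_1\ge8m$ and $\tau_i\ge2\tau_{i-1}$, such that $N_i=\nu_i\tau_i$ satisfies
$$I(W_{\tau_i};Z^+)\le\varepsilon N_i,\tag{1}$$
$$N_i/2-m-1\ge\log J+CJ\sum_{l<i}N_l.\tag{2}$$

Let $B_i$ be the $N_i$ bits of index $i$ in periods $-\tau_i+1,\dots,0$. For offsets $u_j\in[\tau_j/2]$, put
$$t_i=u_1+\dots+u_i,\qquad Y_i=Y_{t_i}^{i,\tau_i}.$$
Since $1\le t_i\le\tau_i$, property 2 shows that $Y_i$ determines $B_i$. Write $Y_{>i}=(Y_{i+1},\dots,Y_m)$.

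**Step 2: Later types reveal little about $B_i$.** For fixed offsets, let $\delta_i=I(B_i;Y_{>i},Z^+)$. Since $W_{\tau_i}$ determines $B_i$, the chain rule gives
$$\delta_i\le I(W_{\tau_i};Z^+)+\sum_{j>i}I(W_{\tau_i};Y_j\mid Y_{>j},Z^+).\tag{3}$$

Fix $j>i$ and all offsets except $u_j$. For any integer $u$, let $g(u)$ be the value of $H(Y_j\mid Y_{>j},Z^+)$ when $u_j=u$. Then $0\le g\le CN_j$. Changing $u_j$ shifts the times of $Y_j,\dots,Y_m$ together. By stationarity, conditioning also on $W_{\tau_i}$ has the same effect as increasing $u_j$ by $\tau_i$. So the $j$th term of the sum in (3) equals $g(u_j)-g(u_j+\tau_i)$.

Its average over $u_j\in[\tau_j/2]$ telescopes, and is at most
$$\frac{2}{\tau_j}\cdot\tau_i\cdot CN_j=2C\nu_j\tau_i.$$
Since $\sum_{j>i}\nu_j\le2\nu_i/M$, these averages sum to at most $\varepsilon N_i$. Together with (1), this bounds the average of $\delta_i/N_i$ over all offsets by $2\varepsilon$. Fix offsets for which
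$$\sum_i\delta_i/N_i\le2m\varepsilon=1/8.\tag{4}$$

**Step 3: Typical values have small conditional probability.** Put $Z'=(Z_1,\dots,Z_{t_m})$. Let $\pi_i$ be the conditional probability of the realized $B_i$ given the realized $(Y_{>i},Z')$, and let $X_i=N_i+\log\pi_i$. Then
$$\mathbb EX_i=I(B_i;Y_{>i},Z')\le\delta_i,\qquad\mathbb E\,2^{-X_i}=2^{-N_i}\,\mathbb E[1/\pi_i]\le1.$$
Because $\max\{-x,0\}\le2^{-x}$, we get $\mathbb E\max\{X_i,0\}\le\delta_i+1$. Markov's inequality and (4) give
$$\sum_i\Pr\bigl[\pi_i>2^{-N_i/2}\bigr]\le\sum_i\frac{2(\delta_i+1)}{N_i}\le\frac14+\frac{2m}{\tau_1}\le\frac12.$$

Let $\mathcal G$ be the event that, for every $i$, the realized $Y_i$ has conditional probability at most $2^{-N_i/2}$ given the realized $(Y_{>i},Z')$. That probability is at most $\pi_i$, because $Y_i$ determines $B_i$. Thus $\Pr[\mathcal G]\ge1/2$. From now on, condition on a value of $Z'$ under which $\mathcal G$ still has probability at least $1/2$.

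**Step 4: Extracting the box.** We prove the following by induction on $j=0,\dots,m$:

> If $\Pr[\mathcal G\mid Y_{>j}=v]\ge2^{j-m-1}$, then the support of $(Y_1,\dots,Y_j)$ given $Y_{>j}=v$ contains a box.

For $j=0$ there is nothing to prove. For $j\ge1$, call a value $y$ *good* if
$$\Pr[\mathcal G\mid Y_j=y,\ Y_{>j}=v]\ge2^{j-m-2}.$$
Given $Y_{>j}=v$, the good values have total probability at least $2^{j-m-2}\ge2^{-m-1}$. Each is compatible with $\mathcal G$, so each has probability at most $2^{-N_j/2}$. There are therefore at least $2^{N_j/2-m-1}$ good values.

By induction, each good value comes with a box in the first $j-1$ coordinates. By property 2, there are at most $2^{CJ\sum_{l<j}N_l}$ such boxes. Inequality (2) now shows that $J$ good values share the same box. Its product with these $J$ values is the required box, which completes the induction.

The case $j=m$ contradicts property 3 of Lemma D.3. Hence there is a horizon at which every choice of weights with $D<|\mathcal S||\mathcal A|$ fails. ∎
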